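# A Short Proof of a Corrected Leader-Follower Consensus Theorem for Uncertain Multiagent Systems with Switching Communication Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The neuro-adaptive formation controller of Koulong and Pakniyat is re-examined. Their main theorem asserts synchronization, stability and collision avoidance under an average dwell time. Each assertion, as stated, is shown to fail with a single follower. A corrected theorem is then proved for the same controller, using one Lyapunov norm for all leader-rooted topologies. It assumes that certain explicit nominal paths have positive clearance and that a gain margin exceeds a threshold depending on the initial state. It gives ultimately bounded tracking errors, bounded weights and inputs, and collision avoidance, with no dwell-time restriction. A second result gives ultimate boundedness under a corrected form of the original gain and dwell-time conditions, provided the repulsive and direct leader-feedback inputs are bounded.*

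## Nomenclature

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean or Frobenius norm of a state; spectral norm of a coefficient matrix |
| $\Vert z\Vert_M$ | $(\mathrm{tr}\,z^\top Mz)^{1/2}$ |
| $\lvert z\rvert$ | $\max_i\Vert z_i\Vert$ for a family $z=(z_1,\dots,z_N)$ |
| $\sigma$ | Active topology, omitted when clear |
| $H,\ W$ | $\nu_1L+\nu_2B$ and $D+B$, acting blockwise on families |
| $\delta,\ e$ | Tracking and synchronization errors |
| $g_i,\ y_i,\ v_i$ | Uncertainty, neural network (NN) output and repulsive input of agent $i$ |

## 1 Introduction

Vehicles moving in formation must follow a leader and stay apart while their dynamics are uncertain and their communication links change. Zhang and Lewis [2] treated neuro-adaptive tracking for high-order agents on a fixed directed graph; see also [3, Ch. 10]. Koulong and Pakniyat [1] added repulsive potentials and switching topologies. Their Theorem 4.1 claims that, under an average dwell time in the sense of [4], (1) the tracking errors are ultimately bounded, (2) the origin of the error system is globally stable, and (3) the potentials stay bounded.

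The argument in [1] uses a graph Lyapunov equation, a five-term Lyapunov function for each topology, a $5\times5$ Sylvester test, a count of jumps at switching instants, and high-order barrier functions. It also uses hypotheses missing from the statement. A gain matrix $K$ must be positive definite, and the repulsive and direct leader-feedback inputs are treated as bounded. We know of no other proof or correction. The later paper [6] obtains safety from tubes around nominal paths, but for a different, model-based controller on a fixed graph.

**The theorem cannot be proved as printed, because it is false.** We therefore prove a corrected statement. It keeps the plant, graphs, control law and tuning laws. It adds a gain condition and a clearance condition, and it drops the dwell time. Claim (2) becomes an exponential estimate with a residual term, which includes the boundedness that [1] argues for.

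The proof is short for two reasons. First, it uses tracking errors, which do not jump when the graph switches. Second, it treats the NN weights as the state of a stable filter, so no cancellation involving the ideal weights is needed. What remains is a first-order consensus system coupled to two stable filters, and three scalar inequalities control it.

The ingredients have precedents. Cheng, Hou and Tan [7] reduce high-order consensus to first order through a Hurwitz combination of states. Geometrically weighted sums of sorted states, estimated cut by cut, come from Hendrickx and Tsitsiklis [8]; Lemma 3.1 adapts their device to leader-rooted graphs. Robustness of first-order consensus under switching is studied in [9]. Taking a maximum of scaled Lyapunov functions is the small-gain construction of [10], and the leakage in the tuning laws is the $\sigma$-modification of [11].

The contributions are:

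1. A self-contained proof of the corrected theorem under gain and clearance conditions, for arbitrary switching (Theorem 4.1).
2. Ultimate boundedness under the hypotheses used inside the proof in [1], with its dwell time corrected (Proposition 4.2).
3. Counterexamples to all three printed claims (Section 5).

Section 2 sets out the model and Section 3 constructs the common norm. Section 4 proves the results, Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Problem Formulation

Followers $i=1,\dots,N$ and the leader $i=0$ have states $x_i^1,\dots,x_i^n\in\mathbb R^p$, with $n\ge2$, and obey

$$\dot x_i^k=x_i^{k+1}\ \ (k<n),\qquad \dot x_i^n=f_i(x_i)+u_i+w_i(t)\ \ (i\ge1),\qquad \dot x_0^n=f_0(x_0,t).\tag{1}$$

The unknown functions $f_i,f_0$ are locally Lipschitz in the state. The tracking errors are

$$\delta_i^k=(x_i^k-\psi_i^k)-(x_0^k-\psi_0^k),\qquad \delta_i=[\delta_i^1;\dots;\delta_i^n].$$

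As the error equations of [1] presuppose, the offsets satisfy $\dot\psi_i^k=\psi_i^{k+1}$ and $\dot\psi_i^n=0$. Constant position offsets are the usual case.

**Definition 2.1.** The tracking errors are *cooperatively uniformly ultimately bounded* (CUUB) on a set of initial data if there are $C,T$ such that $|\delta(t)|\le C$ for all $t\ge t_0+T$ and all solutions starting in that set.

**Repulsion.** For a follower $i$, another agent $j\in\{0,\dots,N\}$ and an obstacle centered at $O_{\mathfrak c}$, put

$$m_{ij}=\frac{\varpi}{\|x_i^1-x_j^1\|},\qquad m_{i\mathfrak c}=\left[\frac{R^2-\|x_i^1-O_{\mathfrak c}\|^2}{\|x_i^1-O_{\mathfrak c}\|^2-\mathfrak L^2}\right]^2 .$$

These formulas apply at distances up to $\psi_{ij}$ and $R$, respectively, and the potentials vanish farther away. We set them to $+\infty$ at a collision and within distance $\mathfrak L<R$ of an obstacle center. The only property of the repulsive input that we use is

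$$\|v_i\|\le\bar\Gamma\Big(\sum_{j\ne i}m_{ij}+\sum_{\mathfrak c}m_{i\mathfrak c}\Big)\tag{2}$$

for a constant $\bar\Gamma$. This covers both the fixed gains in the main text of [1] and the radial directions in its appendix.

The potentials are discontinuous, so solutions are taken in Filippov's sense [12]. Upper semicontinuity of the potentials preserves (2). A solution can be continued as long as its state and potentials remain bounded.

**Communication.** A piecewise constant signal $\sigma(t)$ selects one of finitely many weighted digraphs. Each has adjacency matrix $A=[a_{ij}]$, in-degree matrix $D$, Laplacian $L=D-A$ and leader weights $B=\mathrm{diag}(b_{i0})$. The signal has *average dwell time* $\tau_a$ if, for some $N_0$, every interval $(\tau,t)$ contains at most $N_0+(t-\tau)/\tau_a$ switches.

**Assumption 2.1.** In each topology, every follower can be reached from the leader along a directed path.

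## 3 Methodology

### 3.1 Neural Network Model

As in [1], write $f_i=\theta_i^\top\phi_i+\varepsilon_i$, $w_i=\theta_{iw}^\top\phi_{iw}+\varepsilon_{iw}$ and $f_0=\theta_0^\top\phi_0+\varepsilon_0$, with constant ideal weights and continuous basis functions. Stack the three networks of agent $i$:

$$\varphi_i=[\phi_i;\phi_{iw};\phi_0],\qquad \vartheta_i=[\theta_i;\theta_{iw};-\theta_0].$$

Let $\hat\vartheta_i$ be the agent's estimate of $\vartheta_i$. Put $y_i=\hat\vartheta_i^\top\varphi_i$ and $g_i=f_i+w_i-f_0$.

**Assumption 3.1** (as in [1]). The basis functions, ideal weights and approximation errors are bounded.

Hence $|\varphi|\le\Phi$ and $|g|\le\bar g$ for constants $\Phi>0$ and $\bar g$. Appendix A.1 treats bounds that hold only on bounded sets.

### 3.2 Local Synchronization Error

Fix $\nu_1,\nu_2>0$ and put $h_{ij}=\nu_1a_{ij}$ and $h_{i0}=\nu_2b_{i0}$. With $z_0=0$,

$$(Hz)_i=\sum_{j=0}^Nh_{ij}(z_i-z_j).$$

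The synchronization errors are $e^k=-H\delta^k$.

Over all topologies, let $\underline h$ be the smallest positive $h_{ij}$ and $\bar h$ the largest sum $\sum_jh_{ij}$. Define

$$\omega_k=(1+\bar h/\underline h)^{k-N},\qquad \gamma=\tfrac12\underline h\,\omega_1,\qquad \|z\|_*=\max_\pi\sum_{k=1}^N\omega_k\|z_{\pi(k)}\|,$$

where $\pi$ ranges over permutations. The maximum is attained by sorting the $\|z_i\|$ increasingly. Since $\omega_N=1$ and $\sum_k\omega_k\le2$, we have $|z|\le\|z\|_*\le2|z|$.

We use one rule for maxima. If $F$ is the maximum of finitely many absolutely continuous functions $F_j$, then for almost every $t$, $\dot F=\dot F_j$ for each $j$ attaining the maximum. Indeed, the nonnegative function $F-F_j$ has a minimum there. All differential inequalities below hold almost everywhere.

**Lemma 3.1 (Common norm).** *Under Assumption 2.1, if $\dot z=-(H^{\sigma(t)}+cI)z+\zeta$ with $c\ge0$, then*

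$$\tfrac{d}{dt}\|z\|_*\le-(\gamma+c)\|z\|_*+2|\zeta|.$$

*Proof.* Put $\ell_i=\|z_i\|$. At the time considered, label the followers so that $0=\ell_0\le\ell_1\le\dots\le\ell_N$. By the Cauchy–Schwarz inequality,

$$\dot\ell_i\le\sum_jh_{ij}(\ell_j-\ell_i)-c\ell_i+|\zeta|.$$

This also holds where $\ell_i=0$, since $\dot\ell_i=0$ at almost all such times. Multiply by $\omega_i$ and sum. Splitting each difference into consecutive gaps gives

$$\sum_{i,j}\omega_ih_{ij}(\ell_j-\ell_i)=\sum_{k=1}^N(\ell_k-\ell_{k-1})\Big[\sum_{1\le i<k\le j}\omega_ih_{ij}-\sum_{0\le j<k\le i}\omega_ih_{ij}\Big].$$

The first sum in the bracket is at most $\bar h\sum_{1\le i<k}\omega_i=\underline h(\omega_k-\omega_1)$. The second is at least $\underline h\omega_k$, because some edge enters $\{k,\dots,N\}$ from $\{0,\dots,k-1\}$. The total is therefore at most $-\underline h\omega_1\ell_N\le-\gamma\|z\|_*$. ∎

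The tuning laws contain $P=\mathrm{diag}(p_i)$, where $p_i=1/q_i$ and $q=H^{-1}\mathbf 1$. These numbers are well defined and positive. Lemma 3.1, applied to a constant $z$ with $Hz=0$, shows that $H$ is invertible. If the smallest $q_i$ were nonpositive, then $(Hq)_i\le0$, contradicting $Hq=\mathbf 1$.

### 3.3 Weighted Stability Error

Let $\mathfrak s^{n-1}+\lambda_{n-1}\mathfrak s^{n-2}+\dots+\lambda_1$ be Hurwitz, with companion matrix $\triangle$. Put $\lambda_n=1$, and let $P_1\succ0$ solve $\triangle^\top P_1+P_1\triangle=-I$. Define

$$s=\sum_{k=1}^n\lambda_k\delta^k,\qquad \eta=\sum_{k=1}^{n-1}\lambda_k\delta^{k+1},\qquad \xi_i=[\delta_i^1,\dots,\delta_i^{n-1}]^\top .$$

The signals used by the controller of [1] are $r=-Hs$ and $\rho=-H\eta$. The map $\delta\mapsto(\xi,s)$ is a linear bijection that does not depend on the topology. With $l=[0,\dots,0,1]^\top$,

$$\dot\xi_i=\triangle\xi_i+l\,s_i^\top.\tag{3}$$

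## 4 Main Result

### 4.1 Distributed Control Law

With gain matrices $c_i\in\mathbb R^{p\times np}$, the control law of [1] is

$$u_i=\rho_i/W_{ii}-y_i+r_i-c_i\delta_i+v_i.\tag{4}$$

Fix any scalar $c\ge0$. Substituting (4) into $\dot s=\eta+g+u$ gives

$$\dot s=-(H+cI)s+\Lambda\delta-y+g+v,\tag{5}$$

where the linear map $\Lambda$ is defined by

$$(\Lambda\delta)_i=\eta_i-(H\eta)_i/W_{ii}+cs_i-c_i\delta_i .$$

### 4.2 NN Local Tuning Laws

Collect the positive definite adaptation gains in $\mathbf G_i=\mathrm{diag}(G_i,G_{iw},G_{i0})$ and the positive leakage gains in $\mathbf K_i=\mathrm{diag}(\kappa_iI,\kappa_{iw}I,\kappa_0I)$. The three tuning laws of [1] become

$$\dot{\hat\vartheta}_i=-\mathbf G_i\big(p_iW_{ii}\,\varphi_ir_i^\top+\mathbf K_i\hat\vartheta_i\big).\tag{6}$$

Let $\underline G$ and $\bar G$ be the extreme eigenvalues of all the $\mathbf G_i$, and let $\underline\kappa$ be the smallest leakage gain. Put $\Pi=2\bar h\max_{i,\sigma}p_iW_{ii}$, so that $p_iW_{ii}\|r_i\|\le\Pi|s|$.

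### 4.3 Leader-Follower Formation Consensus

Set $\alpha_2=1/(4\|P_1\|)$ and $\alpha_3=\underline\kappa\,\underline G/2$. The Lyapunov function is the norm $V=\max\{V_1,V_2,V_3\}$ of $(\delta,\hat\vartheta)$, where

$$V_1=\|s\|_*,\qquad V_2=\frac{\alpha_2}{\|P_1\|^{1/2}}\max_i\|\xi_i\|_{P_1},\qquad V_3=\frac{\alpha_3}{\bar G^{1/2}\Pi\Phi}\max_i\|\hat\vartheta_i\|_{\mathbf G_i^{-1}} .$$

Write $V_0=V(t_0)$, and define

$$\bar k=\max_{\sigma,\ \delta\ne0}\frac{|\Lambda^\sigma\delta|}{\max\{|s|,V_2\}}+\frac{\bar G\Pi\Phi^2}{\alpha_3},\qquad C_1=\frac{\|P_1\|^{1/2}}{\alpha_2\lambda_{\min}(P_1)^{1/2}} .$$

Since $\|y_i\|\le\Phi\bar G^{1/2}\|\hat\vartheta_i\|_{\mathbf G_i^{-1}}$, these constants satisfy

$$|\Lambda\delta-y|\le\bar kV,\qquad |\xi|\le C_1V_2.\tag{7}$$

The *gain margin* is $\chi=\gamma+c-2\bar k$.

The *nominal path* $x_i^\circ$ is the position that follower $i$ would have if $s_i$ were zero in (3). Explicitly, $x_i^\circ(t)-x_0^1(t)-\psi_i^1+\psi_0^1$ is the transposed first row of $\xi_i^\circ(t)=e^{\triangle(t-t_0)}\xi_i(t_0)$.

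**Assumption 4.1 (Clearance).** The distances from each $x_i^\circ(t)$ to the other $x_j^\circ(t)$, to the leader, and to the obstacle balls of radius $\mathfrak L$ have a positive lower bound for $t\ge t_0$.

Choose $R_*>0$ less than half of this lower bound. The potentials are then uniformly bounded on the tube $|x^1-x^\circ(t)|\le R_*$. Let $\bar v$ be the bound on $|v|$ that (2) gives there.

**Theorem 4.1.** *Consider (1), (4) and (6) under Assumptions 2.1, 3.1 and 4.1, and suppose that*

$$\chi>\frac{C_1}{R_*}\big[(\alpha_2+\bar k)V_0+\bar g+\bar v\big].\tag{8}$$

*Put $B_d=2(\bar g+\bar v)/\chi$ and $\alpha=\min\{\chi,\alpha_2,\alpha_3\}$. For every switching signal, every maximal solution exists for all $t\ge t_0$ and satisfies*

$$V(t)\le e^{-\alpha(t-t_0)}V_0+B_d.\tag{9}$$

*Moreover:*

1. *Synchronization: The tracking errors are ultimately bounded. They are CUUB on any bounded set of initial data satisfying the hypotheses with common $R_*$ and $\bar v$.*
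2. *Stability up to a residual: The errors $e^k$ and $r$ and the weights $\hat\vartheta$ are bounded by constant multiples of the right side of (9). The weight errors $\vartheta-\hat\vartheta$ and the inputs are bounded. If the ideal weights, the approximation errors and $\bar v$ vanish, all errors decay exponentially.*
3. *Collision and obstacle avoidance: The solution stays in the tube, so all $m_{ij}$, $m_{i0}$ and $m_{i\mathfrak c}$ are uniformly bounded.*

*If Assumption 4.1 and (8) are replaced by $\chi>0$ alone, then (9) and the bounds in items 1 and 2 hold along every solution with bounded potentials, from any initial state, with $\bar v=\sup_t|v|$.*

*Proof.* **Part 1: Decay.** Let $\chi>0$, and consider an interval starting at $t_0$ on which $|v|\le\bar v$. Lemma 3.1, (5) and (7) give

$$\dot V_1\le-(\gamma+c)V_1+2\bar kV+\chi B_d.\tag{10}$$

From (3) and (6),

$$\begin{aligned}
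\tfrac12\tfrac d{dt}\|\xi_i\|_{P_1}^2&\le-2\alpha_2\|\xi_i\|_{P_1}^2+\|P_1\|^{1/2}\,|s|\,\|\xi_i\|_{P_1},\\
\tfrac12\tfrac d{dt}\|\hat\vartheta_i\|_{\mathbf G_i^{-1}}^2&\le-2\alpha_3\|\hat\vartheta_i\|_{\mathbf G_i^{-1}}^2+\bar G^{1/2}\Pi\Phi\,|s|\,\|\hat\vartheta_i\|_{\mathbf G_i^{-1}} .
\end{aligned}$$

Dividing by the norms and using $|s|\le V_1$, we obtain

$$\dot V_j\le\alpha_j(V_1-2V_j),\qquad j=2,3.\tag{11}$$

Where $V_j=0$, this holds because $\dot V_j=0$ at almost all such times.

If $V=V_1$, then (10) reads $\dot V\le-\chi(V-B_d)$. If $V=V_j$ with $j\in\{2,3\}$, then (11) gives $\dot V\le-\alpha_jV$. Hence $\dot V\le-\alpha(V-B_d)$ whenever $V>B_d$. Since $V$ is continuous across switches, (9) follows on the interval.

**Part 2: Safety.** The solution starts at the center of the tube, and Part 1 applies until it first reaches the boundary. Insert $V\le V_0+B_d$ into (10) and use $\gamma+c=\chi+2\bar k\ge\chi$. This gives

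$$V_1(t)\le V_0e^{-\chi(t-t_0)}+2\bar kV_0/\chi+B_d .$$

The difference $\xi-\xi^\circ$ solves (3) with zero initial value. So $U=V_2(\xi-\xi^\circ)$ satisfies (11) with $j=2$, and

$$U(t)\le\alpha_2\int_{t_0}^te^{-2\alpha_2(t-\tau)}V_1(\tau)\,d\tau\le\frac{(\alpha_2+\bar k)V_0+\bar g+\bar v}{\chi}.$$

By (7) and (8), $|x^1-x^\circ|\le C_1U<R_*$. The boundary is therefore never reached.

Thus $\delta$, $\hat\vartheta$ and the potentials stay bounded. The leader cannot escape in finite time because $f_0$ is bounded, so the solution exists for all time. Finally, $e^k$, $r$ and $\rho$ are linear in $\delta$, with finitely many possible coefficient matrices. Items 1 and 2 now follow from (9) and (4). The last assertion of the theorem uses only Part 1 and this paragraph. ∎

**Remark 4.1 (The gain condition can always be met).** Each of the following tunings sends $\chi\to\infty$ while leaving $V$ and the right side of (8) unchanged. In particular, $B_d\to0$.

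- (a) Take $c_i=c[\lambda_1I,\dots,\lambda_nI]$ and increase $c$. Then $c_i\delta_i=cs_i$, so $\Lambda$ does not depend on $c$. All other parameters are arbitrary. Like any nonzero $c_i$ in (4), this choice feeds the leader's state directly to follower $i$.
- (b) Take $c_i=0$ and $c=0$. Multiply all edge weights by $a$ and all leakage gains by $a^3$, and increase $a$. Then $W^{-1}H$, the $\omega_k$ and $\Pi/\alpha_3$ are unchanged, while $\gamma$ is multiplied by $a$.

Tuning (b) can be conservative, since $\gamma$ is exponentially small in $N$.

**Remark 4.2.** Some geometric hypothesis is unavoidable. On a line, no input can save a follower trapped between an obstacle and a leader that drives into it. Appendix A.2 gives a setting in which Assumption 4.1 holds for almost every initial state.

### 4.4 Average Dwell-Time Requirement

Theorem 4.1 does not use this subsection. Its purpose is to cover gains that pass the test in [1] but need not satisfy $\chi>0$. In [1] the term $c_i\delta_i$ is counted among the bounded inputs. Accordingly, we move it into $v_i$ and set $c_i=0$ and $c=0$.

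Put $Q=PH+H^\top P$, $\tilde A=W-H$, $\bar\lambda=[\lambda_1,\dots,\lambda_{n-1}]^\top$ and $\mathfrak h=\|P\|\|\tilde A\|\|\bar\lambda\|/\min_iW_{ii}$. Let $\Phi_\kappa^2$ bound every $\varphi_i^\top\mathbf K_i^{-1}\varphi_i$. Consider the condition

$$\tfrac12\lambda_{\min}(Q)-\mathfrak h>\tfrac14\|P\|^2\|\tilde A\|^2\Phi_\kappa^2+\frac{(\mathfrak h\|\triangle\|+\beta\|P_1\|)^2}{2\beta}.\tag{12}$$

The expansion in [1] takes $\tilde A=A$, which is valid for $\nu_1=\nu_2=1$. In that case its requirements $Q\succ0$ and $K\succ0$ imply (12).

**Proposition 4.2.** *Let Assumptions 2.1 and 3.1 hold, and let (12) hold in every topology for some $\beta>0$. There is a finite $\tau^*$ with the following property. For average dwell time $\tau_a>\tau^*$, there are $C,a>0$ such that $X=(\delta,\hat\vartheta)$ satisfies*

$$\|X(t)\|\le Ce^{-a(t-t_0)}\|X(t_0)\|+C(\bar g+\bar v)$$

*along every solution with $|v|\le\bar v$.*

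*Proof.* Along a given solution, regard $\varphi$ as a known bounded function of time. Then (3), (5) and (6) form a linear system in $X$ with input $g+v$. By variation of constants, it suffices to prove uniform exponential decay when this input is zero.

Put $E=-H\xi$. Between switches the unforced system satisfies

$$\dot r=-Hr+Wy+\tilde A(W^{-1}\rho-y),\qquad \dot E_i=\triangle E_i+l\,r_i^\top,\qquad \rho_i^\top=\bar\lambda^\top\dot E_i .$$

Let $Z^2=\sum_i\|\hat\vartheta_i\|^2_{\mathbf K_i}$, so that $\|y\|\le\Phi_\kappa Z$, and let

$$U^\sigma=\tfrac12\sum_i\big(p_i\|r_i\|^2+\beta\|E_i\|_{P_1}^2+\|\hat\vartheta_i\|^2_{\mathbf G_i^{-1}}\big).$$

In $\dot U^\sigma$, the term $r^\top PWy$ cancels against (6). What remains satisfies

$$\begin{aligned}\dot U^\sigma\le{}&-\big(\tfrac12\lambda_{\min}(Q)-\mathfrak h\big)\|r\|^2-Z^2-\tfrac\beta2\|E\|^2\\&+\|P\|\|\tilde A\|\Phi_\kappa Z\|r\|+(\mathfrak h\|\triangle\|+\beta\|P_1\|)\|E\|\|r\|.\end{aligned}$$

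Completing the squares in $Z$ and $\|E\|$ shows that this form is negative definite under (12). Hence $\dot U^\sigma\le-a_*U^\sigma$ in all topologies, for some $a_*>0$.

Each $U^\sigma$ is a positive definite quadratic form in the continuous state $X$. Thus $\mu_*=\max_{\sigma,\sigma',X\ne0}U^\sigma/U^{\sigma'}$ is finite, and

$$U^{\sigma(t)}(t)\le\mu_*^{N_0}e^{-(a_*-\ln\mu_*/\tau_a)(t-\tau)}U^{\sigma(\tau)}(\tau).$$

Take $\tau^*=\ln\mu_*/a_*$. ∎

**Remark 4.3.** Contrary to the graph Lyapunov lemma of [1], Assumption 2.1 does not imply $Q\succ0$. For $H=\begin{bmatrix}1&0\\-5&5\end{bmatrix}$ one finds $P=\mathrm{diag}(1,5/6)$ and $\det Q=-25/36$. A flaw in published constructions of this kind was pointed out in [5]. Theorem 4.1 does not involve $Q$ and covers such graphs.

## 5 Counterexamples

Take one follower, no obstacles, $f_0=f_1=0$, $t_0=0$, and a leader at rest at the origin with zero offset. Let $\nu_1=\nu_2=1$ and $c_1=0$. Each network has the single basis function $1/\sqrt3$, adaptation gain $1$ and leakage $\kappa$. With $b=b_{10}$ we have $H=W=P=b$, and (5) and (6) give

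$$\frac d{dt}\begin{bmatrix}s\\y\end{bmatrix}=M(b)\begin{bmatrix}s\\y\end{bmatrix}+\begin{bmatrix}w+v\\0\end{bmatrix},\qquad M(b)=\begin{bmatrix}-b&-1\\b^3&-\kappa\end{bmatrix}.\tag{13}$$

All assumptions of [1] hold for bounded $w$. Its condition $K\succ0$ reduces to $b^2>\beta\|P_1\|^2/2$, which holds for small $\beta$. Its dwell-time requirement is

$$\tau_a>-\ln\mu/\ln(1-\varrho_0).\tag{14}$$

Here $\varrho_0=\min_\sigma b^2$, and $\mu$ is the ratio of the largest to the smallest eigenvalue among the $P^\sigma$, $\mathbf G_1^{-1}$ and $\beta P_1$.

In the first two examples $p=2$, and all errors and disturbances lie along the first axis. The follower's offset lies along the second axis and is longer than $\psi_{10}$. Therefore $v\equiv0$.

**Example 5.1 (Synchronization fails under (14)).** Let $\kappa=0.1$. The eigenvalues of $M(0.9)$ are $-\frac12\pm\mathrm i\Omega$, where $\Omega^2=0.569$. For large $b$, let $T$ be the least number with $T\ge\frac52\ln b$ and $\sin\Omega T=1$. Switch periodically, using the weight $0.9$ for time $T$ and the weight $b$ for time $b^{-3/2}$.

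This signal has average dwell time $\frac54\ln b$, with $N_0=2$. Since $\varrho_0=0.81$ and $\mu=O(b)$, the right side of (14) is at most $0.61\ln b+O(1)$. So (14) holds for large $b$.

The first phase has transition matrix

$$e^{TM(0.9)}=\frac{e^{-T/2}}{\Omega}\begin{bmatrix}-0.4&-1\\0.729&0.4\end{bmatrix}.$$

With $S=\mathrm{diag}(1,b^{3/2})$, the matrix $b^{-3/2}S^{-1}M(b)S$ tends to $\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ as $b\to\infty$. The transition matrix of the second phase therefore has lower left entry $b^{3/2}(\sin1+o(1))$, and its other entries are $O(1)$. The period map has trace

$$-\Omega^{-1}e^{-T/2}b^{3/2}(\sin1+o(1)).$$

Because $e^{-T/2}\ge e^{-\pi/\Omega}b^{-5/4}$, this trace tends to $-\infty$. The determinant lies in $(0,1)$, so for large $b$ there is a real eigenvalue below $-1$.

System (13) is controllable from $w$. An arbitrarily small disturbance during the first period thus steers the zero state to a corresponding eigenvector. Afterwards $(s,y)$ is unbounded with $w=0$. By the second row of (13), bounded $s$ would imply bounded $y$. Hence $s$ is unbounded, and so is $\delta$.

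**Example 5.2 (The origin is not stable).** Fix any $b,\kappa>0$ and take a constant $w\ne0$, which the network represents exactly. Since $M(b)$ is Hurwitz,

$$r(t)\to-\frac{w}{1+b^2/\kappa}\ne0,$$

even when all tracking and weight errors start at zero. The origin is neither Lyapunov stable nor attractive. A residual term in (9) is therefore necessary.

**Example 5.3 (Collision).** Let $n=3$, $p=1$ and $w=0$. Fix the topology and any gains, now allowing any $c_1$. Start the follower at its formation position $x(0)=x_*>\psi_{10}$, with velocity $-S_0$, zero acceleration and zero weights. The error system is linear and time invariant with input $v$, so

$$\dot x(t)=-S_0\,\mathsf a(t)+\int_0^t\mathsf k(t-\tau)v(\tau)\,d\tau .$$

Here $\mathsf a$ and $\mathsf k$ are smooth and independent of $S_0$, with $\mathsf a(0)=1$, $\mathsf k(0)=0$ and $\dot{\mathsf k}(0)=1$. Choose $T>0$ such that $\mathsf a\ge\frac34$ and $|\mathsf k(t)|\le2t$ on $[0,T]$. Then choose $S_0>2x_*/T$ with $S_0^2>16\bar\Gamma\varpi T$.

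Suppose that $x>0$ and $\dot x\le-S_0/2$ on $[0,t]$. Then $t<T$ and $x(\tau)\ge S_0(t-\tau)/2$. By (2), $|v|\le\bar\Gamma\varpi/x$, so

$$\dot x(t)\le-\tfrac34S_0+4\bar\Gamma\varpi T/S_0<-\tfrac12S_0 .$$

The velocity bound therefore persists until $x$ reaches $0$, which happens by time $2x_*/S_0$. The follower hits the leader and $m_{10}$ is unbounded. A gain condition for safety must thus depend on the initial state, as (8) does.

## 6 Conclusion

The main theorem of [1] fails as stated. Its controller nevertheless gives ultimately bounded tracking, bounded weights and collision avoidance when the nominal paths have clearance and the gain margin satisfies (8). The proof needs one common norm and three scalar inequalities, and it allows arbitrary switching among leader-rooted graphs. It does not show that the repulsive terms resolve conflicts between nominal paths, and its gain threshold is not claimed to be sharp.

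## Appendix A: Scope of the Assumptions

### A.1 Bounds on Bounded Sets

Suppose that $\varphi$ and $g$ are bounded only on bounded sets of states, uniformly in time, as happens with polynomial bases. If the leader's state and the offsets are bounded, the conclusions of Theorem 4.1 under Assumption 4.1 still hold for sufficiently large gain.

To see this, let $V^\circ$ be the value of $V_0$ computed with $\Phi=1$. Choose $\Phi\ge1$ and $\bar g$ valid on the bounded set $\max\{V_1,V_2\}\le V^\circ+1$. Increasing $\Phi$ only lowers $V_3$, so $V_0\le V^\circ$. By Remark 4.1, raise $\chi$ until (8) holds and $B_d<1$. The proof of Theorem 4.1 applies until the solution first reaches the boundary of this set. Up to that time, (9) gives $V<V^\circ+1$, so the boundary is never reached.

### A.2 Generic Clearance

Suppose that $p\ge2$, there are no obstacles, and the position offsets $\psi_0^1,\dots,\psi_N^1$ are constant and distinct. Then Assumption 4.1 holds for almost every initial state.

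Indeed, the values of $\xi$ at which two given agents coincide form an affine subspace $\mathcal Z$ of codimension $p$. The initial values whose nominal paths meet lie in the image of $\mathbb R\times\mathcal Z$ under the smooth map $(t,\xi)\mapsto(e^{-\triangle t}\xi_i)_i$. This image has measure zero because $p\ge2$. Outside these finitely many null sets, each nominal distance is continuous and positive, and it tends to $\|\psi_i^1-\psi_j^1\|>0$. It therefore has a positive lower bound.
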